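# How Many Treatment Rules Can One Population Test? Minimax Regret for Contextual Bandits with Spatial Interference

Claude

*Autonomous unpublished manuscript*

## Abstract

Contextual bandit theory assumes that treating one unit leaves the rewards of other units unchanged. In a spatial population this fails, and a treatment rule can be evaluated at a location only by applying it to the surrounding area as well. We study $N$ units on a square grid, where treatments beyond distance $s$ change a reward by at most $s^{-\gamma}$. For every policy class that realizes $\Theta(m^V)$ labelings of $m$ contexts, we prove that the minimax regret over $T$ rounds is, up to logarithmic factors,

$$\sqrt T+\min\Big\{\sqrt{N^VT},\;T\,(TN^\theta)^{-\gamma/(2\gamma+2V+2\theta)}\Big\},$$

where $\theta=1$ if $\gamma\le 2V+1$ and $\theta=2V/(\gamma-1)$ otherwise. This holds for all $\gamma>0$, $V\ge1$, $N$ and $T$. Interference therefore moves the complexity of the class into the exponent of the regret. We also find the exact rate of switchback designs, which deploy one rule per round. They are known to be rate-optimal without contexts, but here they can lose a polynomial factor.

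## I. Introduction

A platform that chooses prices or promotions usually wants a rule mapping each unit's features to a treatment. If units do not interact, a learner can compete with every rule in a class of VC dimension $V$ with regret $\tilde O(\sqrt{VT})$ [1], [2]. Nearby drivers, shops and households do interact. Their rewards depend on their neighbors' treatments, so rules tested side by side distort each other's measurements, and the border between two rules can itself lose reward.

Leung [3] modeled this by interference that decays with distance. He and Faridani and Niehaus [4] derived rates for estimating the effect of treating everyone. Jia, Frazier and Kallus [5] introduced the adversarial bandit problem under the same condition. Their benchmark gives one arm to all units, and they show that switchback designs attain the optimal expected rate $\sqrt T$ whatever the population size. Agarwal et al. [6] compete with the best fixed assignment on a sparse network, and name contextual bandits and lower bounds as open directions. Later work on contexts and targeting assumes linear rewards [7], [8]. Viviano [9] treats VC classes offline, with interference confined to network neighbors. To our knowledge, the regret achievable for a general policy class under decaying interference was not known, even for thresholds on one feature.

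We determine it in the plane, class by class, up to logarithmic factors. The algorithm places different policies next to each other only when they rarely disagree, and routes their borders around the points of disagreement. The lower bound shows that the remaining cost of these borders is unavoidable. The two bounds reveal a change of regime at $\gamma=2V+1$. Below it the learner is limited by the area available for experiments, and above it by the cost of their borders.

## II. Setup

The units form the grid $U=\{1,\dots,n\}^2$, with $N=n^2$. Distances are in the sup norm, and $B(u,s)=\{v\in U:\|v-u\|<s\}$. Squares are axis-parallel sets of lattice points. There are $k$ arms.

In round $t\le T$ the learner sees contexts $(X_{t,u})_{u\in U}$, chooses an assignment $Z_t\in[k]^U$, and observes every reward $Y_{t,u}(Z_t)$. The contexts are i.i.d. from an unknown law $\mu$ on a space $\mathcal X$. The functions $Y_{t,u}:[k]^U\to[0,1]$ are fixed before play. They may be random and may depend on all the contexts, but not on the learner's randomization.

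**Definition 1 (Decaying interference [3], [5]).** The rewards have decay $\gamma>0$ if, for all $t$, $u$ and $s>0$,

$$z=z'\text{ on }B(u,s)\quad\Longrightarrow\quad |Y_{t,u}(z)-Y_{t,u}(z')|\le s^{-\gamma}.\tag{1}$$

Let $\Pi$ be a class of policies $\pi:\mathcal X\to[k]$, subject to the usual measurability conventions. Write $\pi_t=(\pi(X_{t,u}))_{u\in U}$ and $g_t(z)=N^{-1}\sum_uY_{t,u}(z)$. The regret is

$$\mathrm{Reg}=\mathbb E\Big[\max_{\pi\in\Pi}\sum_{t}g_t(\pi_t)-\sum_tg_t(Z_t)\Big].$$

Let $\Gamma(m)$ be the largest number of labelings that $\Pi$ induces on $m$ contexts. For a real $V\ge1$, the upper bound assumes $\Gamma(m)\le c_1m^V$ and the lower bound assumes $\Gamma(m)\ge c_0m^V$, for all $m\ge1$ and some $c_0,c_1>0$.

By Sauer's lemma, the first condition holds for every binary class of VC dimension $V$. Both hold for thresholds ($V=1$), halfspaces in $\mathbb R^d$ ($V=d$) and boxes in $\mathbb R^d$ ($V=2d$). They also hold for the subsets of $\mathbb N$ of size at most $V$, a class of VC dimension $V$.

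We write $a\lesssim b$ for $a\le C\log^C(3NT)\,b$. Constants $c,C$ depend only on $\gamma,V,c_0,c_1$. Define

$$\theta=\begin{cases}1,&\gamma\le2V+1,\\ 2V/(\gamma-1),&\gamma>2V+1,\end{cases}\qquad W(r)=r^{2V}\Big(\frac{r^2}{N}\Big)^{\theta},\qquad r_*=(TN^\theta)^{\frac1{2\gamma+2V+2\theta}}.$$

The radius $r_*\ge1$ solves $\sqrt{TW(r)}=Tr^{-\gamma}$, and $W(n)=N^V$. The rate in the abstract is therefore

$$\Phi(N,T)=\sqrt T+\sqrt{T\,W(\min\{r_*,n\})}.\tag{2}$$

## III. Upper Bound

Measuring a policy to accuracy $r^{-\gamma}$ requires applying it on a square of side about $r$, where the class has about $r^{2V}$ distinct behaviors. Drawing an independent policy in every such square gives many measurements, but it can lose a constant reward per unit length of border. We instead resample a policy conditionally on its actions in an $s\times s$ square. The old and new policies then disagree on a sparse set, and a suitably placed border between them is cheap.

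We first establish this sparsity (Lemma 1), reduce the problem to one round (Lemma 2), and bound the cost of a border (Lemma 3). Two designs then cover the parameter range (Lemmas 4 and 5). They draw on chaining in online learning [10], randomly shifted hierarchical grids [11] and multilevel estimation [12]. Randomized cluster borders appear in [5].

Set $T_0=\lceil\sqrt T\rceil$ and $L=\lceil\log_2(2T^2N^3\Gamma(NT)^2)\rceil\lesssim1$.

**Lemma 1 (Sparse disagreement).** With probability at least $1-1/T$, the following hold for all $\pi,\pi'\in\Pi$.

(a) For every $t$, if $\pi_t=\pi'_t$ on a square in $U$, then they differ at no more than $L$ units of any square of the same side.

(b) If $\pi_t=\pi'_t$ for all $t\le T_0$, then $\pi_t\ne\pi'_t$ in at most $LT_0$ rounds.

*Proof.* We use the double-sample argument [13]. Let $I,I'$ be sets of indices $(t,u)$ with $|I'|\le|I|$. Match the indices of $I'\setminus I$ to distinct indices of $I\setminus I'$. Swapping the contexts in each matched pair independently with probability $1/2$ preserves their joint law.

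Given the contexts before swapping, pairs of policies define at most $\Gamma(NT)^2$ disagreement sets. For one such set to avoid $I$ and have more than $L$ elements in $I'$ after swapping, more than $L$ specified pairs must take specified orientations. This has probability at most $2^{-L}$.

Take a union bound over the at most $TN^3$ pairs of equal-sided squares in $U$ within a round. A square that protrudes from $U$ needs no separate treatment, since it can be moved inside without losing units. Also include the pairs in which $I$ is the first $T_0$ rounds and $I'$ is one of at most $T_0$ blocks, each of length at most $T_0$, that partition the remaining rounds. The total failure probability is at most $2TN^3\Gamma(NT)^22^{-L}\le1/T$. ∎

As in [2], the learner plays any policy for $T_0$ rounds and then keeps one representative of each labeling of the contexts seen. Call the resulting class $\Pi_0$. It has size at most $\Gamma(NT)$. By Lemma 1(b), the initial rounds, the restriction to $\Pi_0$ and the failure event together cost at most $(L+1)T_0+1\lesssim\sqrt T$.

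From now on we condition on the reward functions and on contexts satisfying Lemma 1. Within a round we drop $t$ and identify a policy with its assignment. For a distribution $p$ on $\Pi_0$ and $S\subseteq U$, put

$$p(\pi;S)=p\{\pi':\pi'=\pi\text{ on }S\}.$$

To *resample $b$ given $S$* is to draw $b'$ from $p$ conditioned on $b'=b$ on $S$. If $b\sim p$, the pair $(b,b')$ is exchangeable.

A *$(\beta,\bar v)$-design* takes the contexts and any fully supported $p$. It produces a random assignment $Z$, estimates $\hat g(\pi)$ computed from the feedback, and numbers $v(\pi)$ computed from $p$ and the contexts, such that

$$\mathbb Eg(Z)\ge\langle p,g\rangle-\beta,\qquad|\mathbb E\hat g(\pi)-g(\pi)|\le\beta,\qquad\mathbb E\hat g(\pi)^2\le v(\pi),\qquad\langle p,v\rangle\le\bar v.$$

**Lemma 2 (Reduction to one round).** Given a $(\beta,\bar v)$-design in every round, some learner has regret against $\Pi_0$ at most $C\sqrt{T(1+\bar v)\log(2|\Pi_0|)}+3\beta T$.

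*Proof.* We use exponential weights with a variance bonus, as in [1], [2]. For $\eta\in(0,1]$, set

$$h(\pi)=\begin{cases}\mathrm{clip}_{[-1/\eta,1/\eta]}(\hat g(\pi))+\eta v(\pi),&\eta v(\pi)\le1,\\1,&\text{otherwise.}\end{cases}$$

Clipping changes a number $x$ by at most $\eta x^2$. Hence, in both cases,

$$g-\beta\le\mathbb Eh\le g+\beta+2\eta v,\qquad \mathbb Eh^2\le2v+2,\qquad\eta h\le2.$$

Start from uniform weights and update $p_{t+1}\propto p_te^{\eta h_t}$. Since $e^x\le1+x+2x^2$ for $x\le2$, every $\pi\in\Pi_0$ satisfies

$$\sum_th_t(\pi)-\sum_t\langle p_t,h_t\rangle\le\frac{\log|\Pi_0|}\eta+2\eta\sum_t\langle p_t,h_t^2\rangle.$$

Taking expectations bounds the regret by $\eta^{-1}\log|\Pi_0|+6\eta T(1+\bar v)+3\beta T$. Choose $\eta^2=\log(2|\Pi_0|)/(T(1+\bar v))$. If this exceeds one, the trivial bound $T$ suffices. ∎

Fix $r=2^J\le n$. A *patch* is a square $A\subset\mathbb Z^2$. Let $\delta_A(u)\ge1$ be the distance from $u$ to $A^c$ if $u\in A$, and to $A$ otherwise.

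A finite family of patches is *separated* if any two either lie at distance at least $4r$, or are nested with the smaller at distance at least $4r$ from the complement of the larger. The parent $A^\uparrow$ is the smallest patch strictly containing $A$. If there is none, it is the *root* $\mathbb Z^2$.

**Lemma 3 (Cost of a border).** Fix a separated family with integer scales $1\le s_A\le r$. Attach random policies to the root and the patches, with the root policy distributed as $p$. Suppose each pair $(b_A,b_{A^\uparrow})$ is exchangeable and agrees on some square of side $s_A$ in $U$. Then one can construct $Z$ from these policies so that the following hold for every unit $u$.

(a) If $\delta_A(u)\ge2r$ for all patches $A$, then on $B(u,r)$ the assignment $Z$ equals the policy of the smallest patch containing $u$, or of the root if there is none.

(b) The expected reward satisfies

$$\mathbb EY_u(Z)\ge\mathbb E_{\pi\sim p}Y_u(\pi)-r^{-\gamma}-(4L)^\gamma\sum_{A:\,\delta_A(u)<2r}\max\{s_A,\delta_A(u)\}^{-\gamma}.$$

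*Proof.* Exchangeability implies that every $b_A$ has law $p$. Let $D_A\subseteq U$ be the set where $b_A$ and $b_{A^\uparrow}$ differ. Link two of its points if their distance is less than $s_A/L$. A connected set of $L+1$ points would fit in a square of side $s_A$, contradicting Lemma 1(a). Every component therefore has at most $L$ points and diameter less than $s_A$.

Let $A^+$ be the union of $A$ with the components that meet $A$. Its points lie at distance less than $s_A\le r$ from $A$. Each component is either inside $A^+$ or disjoint from it. By separation, the patches with $v\in A^+$ form a chain. Let $Z_v$ be the action at $v$ of the smallest such patch's policy, or of the root policy if the chain is empty.

If $\delta_A(u)\ge2r$ and $v\in B(u,r)$, then $v\in A^+$ exactly when $u\in A$. This proves (a), and by (1) it proves (b) for the units covered by (a).

Now suppose $\delta:=\delta_A(u)<2r$ for some $A$. By separation, every other patch $A'$ has $\delta_{A'}(u)\ge2r$, and it contains $u$ exactly when it contains $A$. On $B(u,r)$, therefore, $Z$ equals $b_A$ inside $A^+$ and $b_{A^\uparrow}$ outside. There are two cases.

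- If $\delta\ge2s_A$, the ball $B(u,\delta/2)$ is inside $A^+$ or disjoint from it.
- If $\delta<2s_A$, the ball $B(u,s_A/(2L))$ meets at most one component of $D_A$.

In either case $Z$ agrees with one of $b_A,b_{A^\uparrow}$ on a ball of radius at least $\max\{s_A,\delta\}/(4L)$. Which one can be decided from $D_A$ alone. Exchanging the two policies preserves both $D_A$ and their joint law, so the selected policy has law $p$. Applying (1) gives (b). ∎

We use Lemma 3 with patches of a common scale $s$, taken from the translates of a square of side $a$ by $\tau+R\mathbb Z^2$, where $\tau$ is uniform modulo $R$. For each $\delta<2r$, such a square has $O(a+r)$ lattice points with $\delta_A=\delta$. Moreover,

$$\sum_{\delta=1}^{2r}\max\{s,\delta\}^{-\gamma}\lesssim r^{1-\gamma}(r/s)^{(\gamma-1)_+}.$$

After averaging over $\tau$, these patches contribute to the loss in Lemma 3(b) an amount

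$$\lesssim\frac{a+r}{R^2}\;r^{1-\gamma}\,(r/s)^{(\gamma-1)_+}.\tag{3}$$

**Lemma 4 (Nested patches).** If $\gamma\le V+1$, there is a design with $\beta\lesssim r^{-\gamma}$ and $\bar v\lesssim1+W(r)$.

*Proof.* Here $\theta=1$, so $W(r)=r^{2V+2}/N$.

*Construction.* For $0\le j\le J$, let $S_j=\{1,\dots,2^j\}^2$. Let $R_j$ be the smallest power of two that is at least $32r(J+2)2^{V(J-j)}$. Draw $\tau$ uniformly modulo $R_0$. The grids $\tau+R_j\mathbb Z^2$ cut the plane into nested cells.

From each level-$j$ cell that meets $U$, remove a margin of width $4r(j+1)$ to obtain a patch of scale $2^j$. This family is separated. Draw the root policy from $p$. Each level-$j$ patch independently resamples its parent's policy given $S_j$. Play the assignment of Lemma 3.

By (3), level $j$ costs $\lesssim r^{1-\gamma}2^{(J-j)(\gamma-1)_+}/R_j\le r^{-\gamma}$. The total cost is thus $\lesssim r^{-\gamma}$.

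*Estimator.* For a level-$J$ cell $Q$ with patch $A$, write $b_Q=b_A$. Its *core* consists of the units $u\in A$ with $\delta_A(u)\ge2r$. Every unit lies in a core with the same probability $\kappa\ge(3/4)^2>1/2$. Put

$$w_Q(\pi)=\frac{\mathbf 1[b_Q=\pi\text{ on }Q\cap U]}{p(\pi;Q\cap U)},\qquad \hat g(\pi)=\frac1{\kappa N}\sum_Qw_Q(\pi)\sum_{u\in\mathrm{core}(Q)}Y_u(Z).$$

Given $\tau$, each $w_Q$ has mean one. When $w_Q\ne0$, Lemma 3(a) gives $|Y_u(Z)-Y_u(\pi)|\le r^{-\gamma}$ on the core. The bias is therefore at most $r^{-\gamma}$.

*Second moment.* Let $a_Q=|Q\cap U|/N$ and $F(\pi)=\sum_Qa_Qw_Q(\pi)$. Since $0\le\hat g\le2F$, we may take $v(\pi)=4\,\mathbb EF(\pi)^2$, which does not involve the rewards. Fix $\tau$ and expand $F^2$ over pairs of cells.

The diagonal pairs have total weight $\sum_Qa_Q^2\le R_J^2/N$. Each satisfies $\sum_\pi p(\pi)\mathbb Ew_Q(\pi)^2\le\Gamma(R_J^2)$.

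For $Q\ne Q'$, let $j$ be the first level at which their ancestors differ. Let $\omega$ be the set of policies that agree on $S_j$ with the policy of their last common ancestor. The sets $S_j$ increase, so later resamplings preserve the law $p(\cdot\mid\omega)$. Given $\omega$, the policies $b_Q$ and $b_{Q'}$ are therefore independent with that law. With $\bar w_Q=\mathbb E[w_Q\mid\omega]$,

$$\mathbb E[w_Qw_{Q'}]\le\tfrac12\mathbb E\bar w_Q^2+\tfrac12\mathbb E\bar w_{Q'}^2.$$

Let $\alpha$ range over the classes of policies that agree on $Q\cap U$. Then

$$\sum_\pi p(\pi)\,\mathbb E\bar w_Q(\pi)^2=\sum_{\omega,\alpha}\frac{p(\omega\cap\alpha)^2}{p(\omega)p(\alpha)}\le\sum_{\omega,\alpha}\frac{p(\omega\cap\alpha)}{p(\omega)}\le\Gamma(4^j).$$

The pairs with a given $j\ge1$ share a level-$(j-1)$ cell, so their total weight is at most $R_{j-1}^2/N$. Those with $j=0$ have total weight at most one. Hence

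$$\tfrac14\langle p,v\rangle\le\Gamma(1)+\sum_{j=1}^J\Gamma(4^j)\frac{R_{j-1}^2}N+\Gamma(R_J^2)\frac{R_J^2}N\lesssim1+\frac{r^{2V+2}}N.\qquad∎$$

For faster decay these borders become too expensive. The second design uses fewer patches and estimates only differences between policies that agree near the measured unit.

**Lemma 5 (Isolated patches).** If $\gamma>V+1$, there is a design with $\beta\lesssim r^{-\gamma}$ and $\bar v\lesssim1+W(r)$.

*Proof.* For powers of two $s\le r$, define

$$R(s)=\big\lceil8r(r/s)^{(\gamma-1)/2}\big\rceil,\qquad g^{(s)}(\pi)=\frac1N\sum_u\mathbb E_{\pi'\sim p}\big[Y_u(\pi')\mid\pi'=\pi\text{ on }B(u,s)\big].$$

Let $s_0$ be the smallest such $s$ with $R(s)\le n$, or $s_0=r$ if there is none. By (1), $|g^{(r)}-g|\le r^{-\gamma}$. Write

$$g^{(r)}=g^{(s_0)}+\sum_{s_0\le s<r}\big(g^{(2s)}-g^{(s)}\big).$$

The design picks one of these at most $J+1$ terms uniformly, estimates it, and multiplies by the number of terms. This loses only logarithmic factors, so we treat the terms separately. In each case draw a root policy $b\sim p$ and put

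$$w_{u,s}(\pi)=\frac{\mathbf 1[b=\pi\text{ on }B(u,s)]}{p(\pi;B(u,s))},\qquad v_s(\pi)=\frac1N\sum_u\frac1{p(\pi;B(u,s))}.$$

Counting labelings gives $\langle p,v_s\rangle\le\Gamma(4s^2)$.

*First term.* Play $b$ everywhere. The estimate $N^{-1}\sum_uw_{u,s_0}(\pi)Y_u(b)$ is unbiased for $g^{(s_0)}(\pi)$. Its second moment is at most $v_{s_0}(\pi)$ by Jensen's inequality. There is no border cost.

*Difference at scale $s$.* Write $R=R(s)\le n$. Draw $\tau$ uniformly modulo $R$ and let $\Lambda=(\tau+R\mathbb Z^2)\cap U$, so that $|\Lambda|\le4N/R^2$. Independently for each $u\in\Lambda$, draw a fair sign $\sigma_u$ and obtain $b_u$ by resampling $b$ given $B(u,s)$. This ball contains a square of side $s$.

If $\sigma_u=-1$, place the patch $\{v\in\mathbb Z^2:\|v-u\|<2r\}$ with policy $b_u$ and scale $s$. The patches are separated because $R\ge8r$. Play the assignment of Lemma 3. By (3), its cost is $\lesssim r^{-\gamma}$. Use the estimate

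$$\hat\Delta(\pi)=\frac{2R^2}N\sum_{u\in\Lambda}\sigma_u\,w_{u,2s}(\pi)\,Y_u(Z).$$

Lemma 3(a) applies at every $u\in\Lambda$ and gives

$$2\sigma_uY_u(Z)=\big[Y_u(b)-Y_u(b_u)\big]+\sigma_u\big[Y_u(b)+Y_u(b_u)\big]+e_u,\qquad|e_u|\le2r^{-\gamma}.$$

The first bracket contributes exactly $g^{(2s)}(\pi)-g^{(s)}(\pi)$ to $\mathbb E\hat\Delta(\pi)$, and the second contributes zero. The bias is thus at most $2r^{-\gamma}$.

By (1), the first bracket plus $e_u$ has absolute value at most $3s^{-\gamma}$. Apply Cauchy–Schwarz to these terms, and independence of the signs to the second bracket. This yields

$$\mathbb E\hat\Delta(\pi)^2\le\big(72s^{-2\gamma}+8R^2/N\big)\,v_{2s}(\pi).$$

The $p$-average of the right side is at most $Cs^{2V}(s^{-2\gamma}+R(s)^2/N)$.

*Summation.* We have $s^{2V-2\gamma}\le1$. Since $\theta(\gamma-1)\le2V$, every scale $s\le r$ satisfies

$$s^{2V}\min\{1,R(s)^2/N\}\le s^{2V}\big(R(s)^2/N\big)^\theta\le C\,W(r).\tag{4}$$

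This bounds the difference terms. For the first term, either $s_0=1$ or $R(s_0/2)>n$. In the latter case (4) at $s_0/2$ gives $s_0^{2V}\le CW(r)$. ∎

**Theorem 1 (Upper bound).** If $\Gamma(m)\le c_1m^V$ for all $m$, there is a learner with $\mathrm{Reg}\lesssim\Phi(N,T)$ for every context law and all rewards with decay $\gamma$.

*Proof.* If $r_*\le n$, take the power of two $r\in(r_*/2,r_*]$. Lemmas 2, 4 and 5 give

$$\mathrm{Reg}\lesssim\sqrt{T(1+W(r))}+Tr^{-\gamma}\lesssim\Phi(N,T).$$

If $r_*>n$, play $b\sim p$ everywhere and use $\hat g(\pi)=g(b)\mathbf 1[b=\pi\text{ on }U]/p(\pi;U)$. This is a $(0,\Gamma(N))$-design, so $\mathrm{Reg}\lesssim\sqrt{N^VT}$. ∎

## IV. Lower Bound

We divide the grid into tiles just large enough for a policy to be recognized from its actions on one tile. One hidden policy earns a small bonus, and adjacent tiles that follow different policies pay a penalty. Noise at every spatial scale hides the bonus. An isoperimetric inequality then shows that, beyond one noisy observation per round, information about the bonus must be paid for through the penalty.

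Young [14] uses block-constant fields to limit the information in an image for supervised learning. We superpose such fields over dyadic scales. The combination of multiscale noise with a charge for changing actions goes back to the lower bound of Dekel et al. [15] for switching costs in time.

**Theorem 2 (Minimax lower bound).** If $\Gamma(m)\ge c_0m^V$ for all $m$, then for every learner there are a context law and rewards with decay $\gamma$ for which $\mathrm{Reg}\gtrsim\Phi(N,T)$. The rounds of this instance are i.i.d.

*Proof.* First take $\mu$ concentrated on a context where two policies disagree. In each round, toss one fair $\{0,1\}$ coin. A unit earns its value for the first policy's arm, and one minus its value for any other arm. The learner's expected total reward is $T/2$, whereas the better policy's is at least $T/2+c\sqrt T$. It remains to obtain the second term of (2).

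We may assume that $n$ is a power of two. Otherwise we use the largest such subsquare and give zero reward elsewhere, which changes only constants. Fix powers of two $\rho\le r\le n$ and a number $0<\varepsilon\le r^{-\gamma}$.

*Step 1: Contexts and labels.* Let $q=\lfloor\rho^2/\log(2TN^2)\rfloor$, and suppose for now that $q\ge1$ and $K:=\Gamma(q)\ge2$. Let $\mu$ be uniform on a set of at most $q$ contexts on which $\Pi$ induces $K$ labelings. Choose policies $\pi^1,\dots,\pi^K$ realizing them.

Partition $U$ into tiles of side $\rho$. Call a round *complete* if every tile contains every context in the support. All rounds are complete with probability at least $1-TNqe^{-\rho^2/q}\ge1/2$. In an incomplete round, set all rewards to zero.

In a complete round, an assignment $z$ agrees on each tile with at most one $\pi^a$. Label the tile $a$ in that case, and $\bot$ otherwise. For a union of tiles $Q$, let $f_a(Q)$ be the fraction labeled $a$. Mark a tile if a tile sharing an edge with it has a different label, and let $m(z)$ count the marked tiles. Define

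$$\varphi_u(z)=(2\rho)^{-\gamma}\,\mathbf 1[\text{the tile of }u\text{ is marked}],\qquad\varphi(z)=\frac1N\sum_u\varphi_u(z)=\frac{(2\rho)^{-\gamma}\rho^2\,m(z)}N.$$

*Step 2: Rewards.* Write $n=2^Hr$. For $0\le j\le H$, let $Q_j(u)$ be the dyadic square of side $2^jr$ containing $u$. In each round, draw independent variables $\xi_Q\sim\mathcal N(0,\lambda_j)$ for the level-$j$ squares, where $\lambda_j=2^{-j/2}$ for $j<H$ and $\lambda_H=1$. The noise $G_u=\sum_j\xi_{Q_j(u)}$ has variance in $[1,5]$. Instance $a\in[K]$ has rewards

$$Y_u(z)=\tfrac12\,\mathrm{clip}_{[0,1]}\Big(\tfrac12+G_u+\varepsilon f_a(Q_0(u))\Big)+\tfrac12\big(1-\varphi_u(z)\big).$$

Instance $0$ omits the term $\varepsilon f_a$.

The first summand depends on $z$ only in $B(u,r)$ and varies by at most $r^{-\gamma}/2$. The second depends on $z$ only in $B(u,2\rho)$ and varies by at most $(2\rho)^{-\gamma}/2$. Hence (1) holds.

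In instance $a$, the policy $\pi^a$ maximizes every reward, so the realized regret is nonnegative. At the cost of a factor of two, we may therefore condition on any context sequence whose rounds are all complete. The bounds below are uniform over such sequences.

The function $x\mapsto\mathbb E\,\mathrm{clip}_{[0,1]}(\frac12+G_u+x)$ has slope at least an absolute constant on $[0,1]$. Since $Z_t$ is independent of the noise in round $t$,

$$\mathrm{Reg}_a\ge c\,\mathbb E_a\sum_t\big[\varphi(Z_t)+\varepsilon\big(1-f_{t,a}(U)\big)\big],\tag{5}$$

where $f_{t,a}$ is $f_a$ evaluated at $Z_t$.

*Step 3: Isoperimetry.* Let $P$ be a dyadic square of $h\times h$ tiles, of which $m_P$ are marked. Choose two of its tiles independently and uniformly. If their labels differ, then the row of the first or the column of the second has nonconstant labels within $P$. Every such row or column contains a marked tile. Therefore

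$$\sum_af_a(P)\big(1-f_a(P)\big)\le\Pr[\text{the two labels differ}]\le\frac{2m_P}h.$$

Averaging cannot increase variance, so the four children $Q$ of $P$ satisfy

$$\sum_Q\big(f_a(Q)-f_a(P)\big)^2\le4f_a(P)\big(1-f_a(P)\big).$$

Put $d_a(Q)=f_a(Q)-f_a(\text{parent of }Q)$, with $d_a(U)=f_a(U)$. Taking $h=2^{j+1}r/\rho$ and summing over $P$ gives, for $j<H$,

$$\sum_a\ \sum_{Q\text{ of level }j}d_a(Q)^2\le\frac{4\rho\,m(z)}{2^jr}.\tag{6}$$

*Step 4: Information.* After each round, reveal all the numbers $\xi_Q+\varepsilon d_a(Q)$ to the learner, or just $\xi_Q$ in instance $0$. These determine the rewards, because $\sum_jd_a(Q_j(u))=f_a(Q_0(u))$ and the penalty is known.

For a fixed assignment, the KL divergence between the observations in instances $0$ and $a$ is

$$\frac{\varepsilon^2}2\sum_{j=0}^H\lambda_j^{-1}\sum_{Q\text{ of level }j}d_a(Q)^2.$$

By (6) and $\sum_af_a(U)^2\le1$, the sum of these divergences over $a$ is at most

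$$C\varepsilon^2\big(1+\rho\,m(z)/r\big).\tag{7}$$

Stop the transcript just before receiving feedback on the first assignment that makes $\sum_t\varphi(Z_t)$ exceed $\varepsilon T$. Let $\mathbb P_a$ be the law of the stopped transcript. Over its observed rounds,

$$\sum_tm(Z_t)\le\varepsilon T(2\rho)^\gamma N/\rho^2.$$

The chain rule, (7) and $\varepsilon\le r^{-\gamma}$ now give

$$\sum_{a=1}^K\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le C\varepsilon^2TM,\qquad M:=1+\frac N{r^2}\Big(\frac\rho r\Big)^{\gamma-1}.\tag{8}$$

*Step 5: Testing.* Take $\varepsilon=\min\{r^{-\gamma},c\sqrt{K/(TM)}\}$, with $c$ small enough that the average divergence in (8) is at most $1/8$. Let $E_a$ be the event that the transcript is never stopped and $\sum_tf_{t,a}(U)>T/2$. These events are disjoint. Pinsker's and Jensen's inequalities give

$$\frac1K\sum_a\mathbb P_a(E_a)\le\frac1K+\frac14\le\frac34.$$

Outside $E_a$, the sum in (5) is at least $\varepsilon T/2$. Averaging over $a$ and over the contexts shows that some instance has

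$$\mathrm{Reg}\ge c\min\big\{Tr^{-\gamma},\sqrt{TK/M}\big\}.\tag{9}$$

*Step 6: Choice of scales.* Let $r$ be the largest power of two not exceeding $\min\{r_*,n\}$. It suffices to prove $\mathrm{Reg}\gtrsim\sqrt{TW(r)}$, and we have $\sqrt{TW(r)}\le Tr^{-\gamma}$. Set

$$\rho_*=\begin{cases}r,&\gamma\le2V+1,\\ r\,(r^2/N)^{1/(\gamma-1)},&\gamma>2V+1.\end{cases}$$

In both cases $W(r)\le\rho_*^{2V}$. If $\rho_*^2\le C\log(2TN^2)$ for a large constant $C$, then $W(r)\lesssim1$ and the bound $c\sqrt T$ suffices.

Otherwise take the power of two $\rho\in(\rho_*/2,\rho_*]$. Then $K\ge2$ and $K\gtrsim\rho_*^{2V}$. If $\gamma\le2V+1$, we have $M\le2N/r^2$. If $\gamma>2V+1$, we have $M\le2$. Either way $K/M\gtrsim W(r)$, and (9) completes the proof. ∎

Theorems 1 and 2 identify the minimax regret as $\Phi(N,T)$, up to logarithmic factors, for each class with $\Gamma(m)=\Theta(m^V)$. They also show that adversarial and i.i.d. rewards have the same rate.

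## V. Extensions to Heterogeneous Contexts

The upper bound uses the context distribution only through Lemma 1. We relax the assumption on it first across space and then across time.

### A. Spatially Varying Contexts

**Theorem 3 (Comparable context laws).** Suppose the contexts are independent, and each $X_{t,u}$ has a density in $[1/D,D]$ with respect to a common law. Then Theorem 1 holds with constants that also depend on $D$.

*Proof.* In the proof of Lemma 1, condition on the unordered values in each matched pair and on all other contexts. The orientations are independent. For distinct values, the probabilities of the two orientations have ratio at most $D^4$. Thus $2^{-L}$ is replaced by $(D^4/(1+D^4))^L$, and multiplying $L$ by $O(D^4)$ restores the lemma. The rest of Section III is unchanged. ∎

### B. Drifting Contexts

**Theorem 4 (Arbitrary drift).** Let $\Pi$ be finite, with $\Gamma(m)\le c_1m^V$. Suppose the contexts are generated before play and are exchangeable within each round, with arbitrary dependence between rounds. Then some learner has $\mathrm{Reg}\lesssim\sqrt{\log(2|\Pi|)}\,\Phi(N,T)$.

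*Proof.* Lemma 1(a) needs only exchangeability within a round. Take $\Pi_0=\Pi$, which makes part (b) unnecessary, and repeat the proof of Theorem 1. ∎

## VI. Implications for Switchback Designs

Assume $\Gamma(m)=\Theta(m^V)$. Call a learner a *switchback* if in each round it applies a single policy from $\Pi$ to the whole population.

**Corollary 1 (Switchback rate).** The minimax regret among switchback learners is, up to logarithmic factors,

$$\min\big\{\sqrt{N^VT},\;T^{(\gamma+2V)/(2\gamma+2V)}\big\}.$$

This is the rate (2) with $\theta$ replaced by zero.

*Proof.* Let $r$ be the largest power of two not exceeding $\min\{n,T^{1/(2\gamma+2V)}\}$. For every $\gamma$, the first estimator in Lemma 5 with $s_0=r$ is a switchback $(r^{-\gamma},\Gamma(4r^2))$-design. Together with the $(0,\Gamma(N))$-design in Theorem 1, it gives the upper bound.

For the lower bound take $\rho=r$. A switchback marks no tiles, so (8) and (9) hold with $M=1$. As in Step 6, the regret is $\gtrsim\sqrt{Tr^{2V}}$. ∎

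**Corollary 2 (Population needed for $\sqrt T$ regret).** Let $N=\Theta(T^\nu)$ with $\nu>0$. Regret $\tilde O(\sqrt T)$ is achievable if and only if

$$\nu\ge\frac1\gamma\max\Big\{V+1,\frac{\gamma+1}2\Big\}.$$

No switchback learner achieves it for any $\nu>0$.

*Proof.* By (2), the condition is $\gamma(1+\nu\theta)\ge\gamma+V+\theta$, or equivalently $\nu\ge(1+V/\theta)/\gamma$. Both exponents in Corollary 1 exceed $1/2$. ∎

*Worked examples.* Consider halfspaces on two features, with $\gamma=2$ and $N=T$. The best switchback has regret $\tilde\Theta(T^{3/4})$, while nested patches attain the optimal $\tilde\Theta(T^{3/5})$. The rate reaches $\sqrt T$ at $N=T^{3/2}$.

For thresholds with $\gamma=5$, we have $\theta=1/2$. Counting only the available area would suggest that $N=T^{2/5}$ suffices for $\sqrt T$ regret. The cost of borders raises the requirement to $N=T^{3/5}$.

## VII. Discussion

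The transition at $\gamma=2V+1$ has a simple interpretation. For $\gamma>1$, a comparison at scale $s$ involves about $s^{2V}$ alternatives. A patch of side $r$ used for that comparison loses about $rs^{1-\gamma}$ in total reward, so a per-unit budget of $r^{-\gamma}$ buys $(N/r^2)(s/r)^{\gamma-1}$ patches. When $\gamma<2V+1$, the number of alternatives per patch is largest at the finest resolution $s=r$. When $\gamma>2V+1$, it is largest at the scale where only one patch is affordable.

The results have several limits. The powers of the logarithms depend on $\gamma$ and $V$ and have not been optimized. The learner must know $\gamma$, although any valid lower bound on it gives the corresponding guarantee. It also stores a weight for every representative policy, so its memory is polynomial in $NT$ only for fixed $V$. The two designs cover all parameters on the planar grid, but we do not claim matching rates in other dimensions, for spatially correlated contexts, or for growth functions that oscillate between powers.

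## VIII. Conclusion

We determined the minimax regret, up to logarithmic factors, for contextual bandits with polynomially decaying interference on the planar grid. The growth exponent of the policy class enters the exponent of the regret. A large population can offset this and restore the $\sqrt T$ rate, but only for a learner that runs several policies in the same round.
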